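\documentclass[aps,prl,twocolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\title{A counting proof that entanglement can improve one-shot zero-error communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cubitt, Leung, Matthews and Winter deduced from the Kochen-Specker theorem that entanglement can increase the number of messages sent without error by one use of a classical channel. We give a short, self-contained proof which does not appeal to that theorem. Our channel flips exactly one of twelve bits and also carries a noiseless twelve-valued symbol. Counting outputs limits it to $4092$ messages, whereas entanglement allows $4096$. The only combinatorial ingredient is a Hadamard matrix of order twelve, which we write down. We also prove, by a trimmed form of the original argument, that every Kochen-Specker basis set gives an advantage. Finally, a longer count shows that the advantage occurs without any noiseless symbol when exactly one of twenty-four bits is flipped.
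\end{abstract}

\maketitle

An entangled state carries no message by itself, but it can make a noisy channel more useful. Suppose that Alice may use a classical channel $\cN$ once, and that Bob must identify her message with certainty \cite{Shannon}. Write $c_0(\cN)$ for the largest possible number of messages, and $c_{\SE}(\cN)$ for the same number when they share entanglement. The main result of Cubitt, Leung, Matthews and Winter \cite{CLMW} is that $c_{\SE}>c_0$ for some channels. Their Theorem~2 converts any Kochen-Specker (KS) basis set into such a channel. The conversion is brief, and the difficulty lies in the existence of these sets, which they take from the KS theorem \cite{KS,Peres}.

The purpose of this paper is to prove the separation directly. We use a bit-flip channel for which the classical bound is one division and the quantum protocol is one measurement by each party. Alice sends her message uncoded, and Bob's measurement tells him which bit was flipped. The combinatorial idea comes from Tao's counterexample to Fuglede's conjecture \cite{Tao}: a Hadamard matrix of order $12$ exists, although $12$ does not divide $2^{12}$.

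After fixing notation we give this proof. We then treat arbitrary KS basis sets, so that Theorem~2 of \cite{CLMW} is covered in full, and compare our argument with earlier ones. Last, we remove the noiseless part of the channel at length $24$.

All channels have finite input and output alphabets. A \emph{code} is a set of inputs no two of which can produce the same output, and $c_0$ is the largest size of a code. In an assisted protocol, Alice chooses her input after measuring her half of a shared state, and Bob measures his half after seeing the output. We write $[n]=\{1,\dots,n\}$ and omit the normalisation of states.

We need only two standard quantum facts. Orthogonal states can be distinguished with certainty, and every orthonormal basis $B=\{\psi_1,\dots,\psi_d\}$ of $\mathbb{C}^d$ satisfies
\[
 \sum_{k}\ket{k}\ket{k}=\sum_{s}\ket{\overline{\psi_s}}\ket{\psi_s},
\]
because $\sum_s\overline{\psi_s(k)}\psi_s(l)=\delta_{kl}$. If this state is shared and Alice measures in the conjugate of $B$, then outcome $s$ leaves Bob with $\psi_s$. We say that Alice \emph{steers with} $B$.

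\medskip
\emph{Entanglement-assisted correction of a bit flip.}
Let $e_1,\dots,e_n$ be the standard basis of $\FF_2^n$. The channel $\cN_n$ has inputs and outputs in $\FF_2^n\times[n]$ and acts by
\[
 (x,s)\longmapsto(x+e_j,\,s),
\]
with $j\in[n]$ uniformly random. A \emph{Hadamard matrix} of order $n$ consists of pairwise orthogonal rows $h_1,\dots,h_n\in\{\pm1\}^n$.

\begin{theorem}\label{main}
If a Hadamard matrix of order $n$ exists, then
\[
 c_0(\cN_n)\le n\lfloor 2^n/n\rfloor
 \quad\text{and}\quad
 c_{\SE}(\cN_n)\ge 2^n .
\]
One exists for $n=12$, and so
\[
 c_0(\cN_{12})\le 4092<4096\le c_{\SE}(\cN_{12}).
\]
\end{theorem}

\begin{proof}
For each $s$ there are $2^n$ outputs ending in $s$, and each codeword ending in $s$ uses up $n$ of them. This gives the bound on $c_0$.

For $x\in\FF_2^n$, let $h(x)$ be the entrywise product of the rows $h_i$ with $x_i=1$. Then $h(x+e_j)=h(x)h_j$. Entrywise multiplication by a fixed sign vector preserves inner products, so
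\begin{equation}\label{basis}
 B_x=\{h(x+e_1),\dots,h(x+e_n)\}
\end{equation}
is an orthogonal basis for every $x$.

To send $m\in\FF_2^n$, Alice steers with $B_m$, obtains an outcome $s$, and inputs $(m,s)$. Bob receives $(y,s)$ with $y=m+e_j$, and he holds the state
\[
 h(m+e_s)=h(y+e_s+e_j).
\]
This is the $j$th vector of $B_{y+e_s}$, a basis which he knows. Measuring in it gives him $j$, and hence $m=y+e_j$.

For $n=12$ we use Paley's matrix \cite{Paley}. Let $R=\{1,3,4,5,9\}\subset\ZZ_{11}$. Up to sign, its ten pairs have differences $2,3,4,3,1,2,5,1,5,4$. Each of $1,\dots,5$ occurs twice, so any two translates of $R$ share exactly two points. Index the coordinates by $\ZZ_{11}\cup\{\infty\}$. Take the all-ones row and, for each $t\in\ZZ_{11}$, the row $a_t$ which is $+1$ on $(R+t)\cup\{\infty\}$ and $-1$ elsewhere. Any two of these twelve rows differ in exactly six places, so they are orthogonal.
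\end{proof}

This completes the proof that entanglement can increase the one-shot zero-error capacity. It depends on nothing below.

\medskip
\emph{Relationship to Kochen-Specker sets.}
Following \cite{CLMW}, orthogonal bases $B_1,\dots,B_q$ of $\mathbb{C}^d$ form a \emph{KS basis set} if every choice of one vector from each basis includes an orthogonal pair. The next statement is Theorem~2 of \cite{CLMW}. Its original proof is already close to minimal, and we claim no new idea for it. We only specialise that proof to a channel suggested there, which lets us omit the graph theory.

\begin{theorem}\label{ks}
Every KS basis set $B_1,\dots,B_q$ in $\mathbb{C}^d$ yields a classical channel $\cN$ such that $c_0(\cN)<q\le c_{\SE}(\cN)$.
\end{theorem}

\begin{proof}
The inputs are the pairs $(m,\psi)$ with $\psi\in B_m$. Given $(m,\psi)$, the channel draws uniformly an input $(m',\psi')$ with $\psi'\perp\psi$ and outputs the unordered pair of the two. Such an input exists because a KS basis set has $d\ge2$.

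A code contains no two orthogonal vectors. It therefore uses each basis at most once and, by hypothesis, cannot use all $q$. With entanglement, Alice steers with $B_m$ and inputs $(m,\psi)$, where $\psi$ is the state Bob now holds. The output leaves him two orthogonal candidates, which he distinguishes to learn $m$.
\end{proof}

The count in Theorem~\ref{main} also shows that KS basis sets exist: for $n=12$, the bases \eqref{basis} form one. Indeed, choose a vector $h(x+e_{s(x)})$ from each $B_x$. The $4096$ inputs $(x,s(x))$ are too many to be a code, so two of them can produce the same output $(y,s)$. The two chosen vectors are then different members of $B_{y+e_s}$, and so are orthogonal. Thus the KS theorem in dimension twelve is a by-product of our proof.

\medskip
\emph{Relationship to earlier constructions.}
The shortest earlier route known to us applies Theorem~\ref{ks} to the $24$ rays of Peres \cite{Peres}, as in \cite{CLMW}, and verifies them with the magic square \cite{Mermin}. One writes down nine observables, checks commutation and a product identity along six lines, passes to joint eigenbases, derives a parity contradiction, and builds a channel from the orthogonality relations. (A recent reduction from games to channels \cite{Man} likewise needs a pseudo-telepathy game as input.) In Theorem~\ref{main}, the channel and its classical bound involve no quantum states, and the only finite check is a list of ten differences. The price is size: we use $49152$ inputs and local dimension $12$, against $24$ and $4$.

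The closest construction uses the orthogonality graph on $\{\pm1\}^{12}$. Avis \emph{et al.}\ \cite{Avis} gave a quantum colouring of this graph with twelve colours. No classical one exists, by a theorem of Frankl \cite{Frankl} or by an argument of Godsil and Newman \cite{GN}. The latter already uses the fact that $12\nmid2^{12}$, together with an eigenvalue bound on independent sets; the clique-coclique bound, which they also discuss, can serve instead. Man\v{c}inska, Scarpa and Severini \cite{MSS} turn any such colouring gap into a channel. Together these results give a $4096$-message separation, with a larger gap than ours if Frankl's bound is used. Our contribution is to take Tao's set $\{e_1,\dots,e_{12}\}$ as the noise of the channel. The classical bound then becomes Hamming's sphere-packing count \cite{Hamming}, and no colouring game or reduction is needed.

Steering Bob's system so as to resolve the channel output is the method of \cite{CLMW}. Related protocols supply his state by remote state preparation \cite{Briet} or over a noiseless quantum channel \cite{Ambuj}. Lison\v{e}k \cite{Lis} gave a different construction of KS sets from generalised Hadamard matrices.

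\medskip
\emph{Removing the noiseless symbol.}
Cubitt \emph{et al.}\ asked for more natural channels with an advantage. The bases \eqref{basis} also work for the plain channel $\cF$ which flips one uniformly random bit of a word in $\FF_2^{24}$.

\begin{theorem}\label{plain}
$c_0(\cF)\le 696527<698368\le c_{\SE}(\cF)$.
\end{theorem}

\begin{proof}
Let $h_1,\dots,h_{24}$ be the vectors $(a,\pm a)$, where $a$ runs over the twelve rows above. They form a Hadamard matrix. Let $\Gamma$ be the group they generate under entrywise multiplication. The eleven rows $a_t$ multiply to the all-ones vector, since each coordinate has zero or six minus signs. Hence they generate a group of order dividing $2^{10}$, and $r=|\Gamma|$ divides $2^{11}$.

Each fibre of the homomorphism $h:\FF_2^{24}\to\Gamma$ has $2^{24}/r\ge24L$ elements, where $L=341\cdot2^{11}/r$. In the fibre over $g$, fix distinct words $w(g,l,s)$ for $l\in[L]$ and $s\in[24]$. To send $(g,l)$, Alice steers with $\{gh_1,\dots,gh_{24}\}$, obtains $s$, and inputs $x=w(gh_s,l,s)$. Bob receives $y=x+e_j$ and holds $gh_s=h(x)$, the $j$th vector of $B_y$. He measures in $B_y$ to recover $x$, which determines $(gh_s,l,s)$ and so $(g,l)$. This transmits $rL=698368$ messages.

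For the classical bound we use Johnson's refinement of sphere packing \cite{Johnson}. No two words of a code $C$ are at Hamming distance two. Call an output \emph{unused} if no codeword can produce it. Fix $c\in C$ and a coordinate $i$, and consider the $\binom{23}{2}=253$ words which differ from $c$ at $i$ and at exactly two other places. A codeword which can produce one of them is at distance four from $c$ and can produce exactly three of them. Since $3\nmid253$, one of them is unused. Varying $i$, we find at least $24/3=8$ unused words at distance three from $c$.

Conversely, the codewords at distance three from a given word differ from it in triples of coordinates, no two of which share a pair. There are thus at most $\binom{24}{2}/3=92$ of them. So at least $8|C|/92$ outputs are unused, and $(24+8/92)|C|\le2^{24}$. This gives $|C|\le696527$.
\end{proof}

\medskip
\emph{Conclusion.}
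The one-shot advantage of entanglement follows from the existence of a Hadamard matrix whose order is not a power of two, and it occurs for a channel which only flips a bit. We leave two questions about such channels. What is the shortest word length at which the plain bit-flip channel shows an advantage? And does entanglement raise its asymptotic zero-error rate at any length, as it does for certain other channels \cite{LMMOR}?

\end{document}
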